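# Limits of event-triggered control based on the slow dynamics: a sharp worst-case threshold and an obstruction for zero-order holds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdelrahim, Postoyan and Daafouz showed that an event-triggered controller designed on the slow model of a singularly perturbed plant gives semiglobal practical stability. Under an additional growth condition, they obtained global asymptotic stability. We determine how much more their assumptions can give when the error gains are quadratic. Let $F(r)$ bound the speed of the slow state at Lyapunov level $r$. For small $\epsilon$, we compute a constant $c^*$ that separates two regimes. On a range of levels where $\epsilon F(r)/r\le c<c^*$, their dead-zone rule with a small threshold makes the level decay for every admissible plant. Where $\epsilon F(r)/r\ge c>c^*$, some admissible plant defeats every piecewise constant input that respects a prescribed state-dependent dwell time, although continuous feedback stabilizes it exponentially. This converse holds above any given positive level, for smooth doubling $F$, and under an inequality between two of the constants that is natural for quadratic Lyapunov functions. We also give a single analytic plant that satisfies all their assumptions except the growth condition. Continuous feedback globally stabilizes it for every $\epsilon>0$, and periodic sampling globally stabilizes its slow model. Yet for every $\epsilon>0$, piecewise constant inputs with a given finite update rate can neither make a nonzero slow state converge to zero nor keep large states bounded.

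**Keywords:** Event-triggered control, singular perturbation, zero-order hold, fundamental limitations.

## 1 Introduction

Event-triggered controllers save communication by updating the input only when the state calls for it [14]. Like most controllers, they are usually designed on a model from which the fast stable dynamics have been removed. For continuous feedback, singular perturbation theory justifies this practice [9]. Event-triggered feedback adds a difficulty, identified by Abdelrahim, Postoyan and Daafouz [1]: every update moves the quasi-steady state and restarts the fast transient.

Two results are proved in [1]. Under five assumptions, a dead-zone rule gives semiglobal practical stability, and the proof requires the perturbation parameter $\epsilon$ to be of order $\rho^4$, where $\rho$ is the size of the dead zone. Under a sixth assumption, which bounds the growth of the sampling error linearly, a rule with a waiting time gives global asymptotic stability. We ask which of these restrictions come from the analysis, which come from the triggering rules, and which no controller can avoid.

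The related results on nonlinear systems are sufficient conditions. Semiglobal practical stability is established for hybrid controllers with fast actuators in [13]. It is established for time-triggered networked systems in [15], together with global results under stronger hypotheses. For linear hybrid systems, sufficient dwell times of order $\epsilon$ or $\epsilon\ln(1/\epsilon)$ are derived in [2].

The closest negative results concern linear systems that are destabilized by fast switching or impulses [4], [6], [11], and triggering rules that lose their minimum inter-event time under small disturbances [3]. They show that a particular signal or rule fails. We are not aware of a converse in the setting of [1] that covers every choice of update times and input values.

We work with quadratic error gains and obtain three results.

* We give a cubic plant with a first-order actuator on which the dead-zone rule has unbounded solutions, for every $\epsilon>0$ and every tuning. The actuator alone and the sampling alone both leave the solutions bounded.
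* We find the worst-case threshold for small $\epsilon$, including its constant. Below it, the rules of [1] work when their threshold and waiting time are small. This replaces $\rho^4$ by the optimal order $\rho^{1/2}$. Above it, for any prescribed dwell time, there is a plant on which no controller with a zero-order hold works, even one that knows the plant, $\epsilon$ and the fast state. The converse needs a smooth doubling speed bound and one inequality between the constants.
* We give one analytic plant on which, for every $\epsilon>0$ and every finite update rate, neither "semiglobal" nor "practical" can be removed by any controller with a zero-order hold.

Section 2 contains the inequality behind the lower bounds. Sections 3 and 4 give the problem and the assumptions. The threshold is presented in Section 5 and the analytic plant in Section 6. All proofs are in the Appendix.

## 2 Preliminaries

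We write $|\cdot|$ for the Euclidean norm and $\mathbf 1_{\{\cdot\}}$ for an indicator function. In the examples, $\mathbb R^2$ is identified with $\mathbb C$ and $\mathrm i$ is the imaginary unit. The words *smooth* and *analytic* refer to the real coordinates.

A *hold input* is a right-continuous, piecewise constant function $u$ on $[0,\infty)$ whose update times $0=t_0<t_1<\dots$ have no finite accumulation point. It has *rate at most $\nu$* if every interval of length $T$ contains at most $\nu(1+T)$ updates. This is an average dwell-time condition in the sense of [8].

The next lemma concerns a hold input $u$ that follows a rotating vector $x$ through a first-order lag. Either $u$ is far from $x$, or the lagged state has to move. Unless updates are very frequent, little of that motion can take place while $u$ is very close to $x$.

**Lemma 1.** *Let $\epsilon,\omega_0>0$, $\Lambda\ge1$ and $\delta\in(0,1)$. Let $x,z:[0,T]\to\mathbb C$ be absolutely continuous with $x$ nowhere zero, and let $u$ be piecewise constant with $J$ discontinuities. Suppose that, almost everywhere,*
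$$\dot x=(\eta+\mathrm i\omega)x,\qquad \epsilon\dot z=u-z,\qquad \eta(t)\in\mathbb R,\quad \omega(t)\in[\omega_0,\Lambda\omega_0].$$
*Then $U:=u/x$ and $Y:=(z-u)/x$ satisfy*
$$\int_0^T\Big[\Lambda|U-1|+\Big(\Lambda+\frac1{\epsilon\omega_0}\Big)|Y|\,\mathbf 1_{\{|U-1|\ge\delta\}}+\frac{|\eta|}{\omega_0}\Big]dt\ \ge\ T-\frac2{\omega_0}-E,\tag{1}$$
*where*
$$E:=\delta\Big(1+\Lambda+\frac3{\epsilon\omega_0}\Big)\Big(\Lambda T+\frac{8(J+1)}{\omega_0}\Big).$$

## 3 Problem statement

We use the model of [1]. The plant is
$$\dot x=f(x,z,u),\qquad \epsilon\dot z=g(x,z,u),\tag{2}$$
and $k$ is a feedback law designed for its slow model. The maps $f$, $g$ and $k$ are continuous.

**Assumption 1.** The equation $g(x,z,u)=0$ has an isolated, continuously differentiable root $z=h(x,u)$.

In the emulated loop, $u=k(x+e)$, where $e(t)=x(t_j)-x(t)$ on $[t_j,t_{j+1})$. Set $y=z-h(x,u)$. We write $f_x(x,y,e)$ and $g_f(x,y,e)$ for $f$ and $g$ in these coordinates, and $f_s(x,e):=f_x(x,0,e)$ for the slow model. At a transmission, $x$ and $z$ are unchanged, $e$ is reset to zero, and $y$ jumps to
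$$h_y(x,y,e):=y+h(x,k(x+e))-h(x,k(x)).$$

The two rules of [1] use the data $V_x,\alpha_1,\gamma_1$ of Assumption 2 below, and parameters $\sigma\in(0,1)$ and $\rho,T^*>0$.

* **Dead-zone rule.** The system flows while $\gamma_1|e|^2\le\max\{\sigma\alpha_1V_x(x),\rho\}$, and transmissions occur at equality.
* **Waiting-time rule.** The system flows while $\gamma_1|e|^2\le\sigma\alpha_1V_x(x)$ or $t-t_j\le T^*$. Transmissions require $\gamma_1|e|^2\ge\sigma\alpha_1V_x(x)$ and $t-t_j\ge T^*$.

Solutions are maximal solutions in the sense of [5], and they start with a transmission at $t=0$.

We compare what these rules achieve with what arbitrary hold inputs achieve on (2). A lower bound for hold inputs applies to every controller implemented with a zero-order hold, whether it is static or dynamic, whatever it measures, and whether or not it uses $k$.

## 4 Assumptions

Assumptions 2–6 are those of [1], with the same numbers and with quadratic gains, as in Theorem 2 there. All constants are positive and the inequalities hold for all $(x,y,e)$. The functions $V_x(x)$ and $V_y(x,y)$ are continuously differentiable. They are bounded above and below by class $\mathcal K_\infty$ functions of $|x|$ and of $|y|$, respectively. We abbreviate
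$$v:=\sqrt{V_x},\qquad w:=\sqrt{V_y},\qquad d:=\sqrt{\gamma_1}\,|e|.$$

**Assumption 2.** $\dfrac{\partial V_x}{\partial x}f_s\le-\alpha_1v^2+\gamma_1|e|^2$.

**Assumption 3.** $\dfrac{\partial V_y}{\partial y}g_f\le-\alpha_2w^2$.

**Assumption 4.** With $\partial h/\partial x$ taken at fixed $u$,
$$\frac{\partial V_x}{\partial x}(f_x-f_s)\le\beta_1vw,\qquad \Big[\frac{\partial V_y}{\partial x}-\frac{\partial V_y}{\partial y}\frac{\partial h}{\partial x}\Big]f_x\le\beta_2vw+\beta_3w^2+\gamma_2|e|^2.$$

**Assumption 5.** $V_y(x,h_y(x,y,e))\le w^2+\lambda_2wd+\lambda_1d^2$.

We call a plant and its feedback *admissible* if Assumptions 1–5 hold. The global result of [1] needs one more condition.

**Assumption 6.** There are $M_1,M_2\ge0$ such that $-\langle e,f_x\rangle\le|e|\,\big(M_1|e|+M_2(v+w)\big)$.

To measure how far a plant is from satisfying Assumption 6, define the *level*
$$\ell:=\max\Big\{v,\ \frac{\beta_1}{\alpha_1}w,\ \frac d{\sqrt{\alpha_1}}\Big\}.$$
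A *speed bound* is a nondecreasing function $F:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, such that
$$-\langle e,f_x\rangle\le|e|\,F(\ell).\tag{3}$$
The inequality $|f_x|\le F(\ell)$ is sufficient for (3). Every admissible plant has a speed bound, because the sublevel sets of $\ell$ are compact. Assumption 6 holds exactly when there is a linear speed bound.

## 5 Main results

### 5.1 A first example

The dead-zone rule can fail globally on a simple plant. With $x,z,u\in\mathbb C$, consider
$$\dot x=\mathrm i|x|^2x-z,\qquad \epsilon\dot z=u-z,\qquad k(x)=x.\tag{4}$$
This is a lossless oscillator whose frequency grows with its amplitude, damped through a first-order actuator.

**Proposition 1.** *System (4) is admissible with $V_x=|x|^2$, $V_y=|y|^2$ and $\alpha_1=\gamma_1=1$. The continuous feedback $u=x$ makes its origin globally asymptotically stable for every $\epsilon>0$.*

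*However, for all $\epsilon,\rho>0$ and $\sigma\in(0,1)$ there is $r_0>0$ such that, under the dead-zone rule, every solution with $|x(0)|\ge r_0$ and $|z(0)|\le|x(0)|$ satisfies*
$$t_j\to\infty,\qquad \frac{|x(t_j)|^4}{j}\to\frac{2\sigma}\epsilon .$$

On the slow model, the same rule gives $\dot V_x\le-V_x+\max\{\sigma V_x,\rho\}$. The divergence therefore comes from the interaction of the sampling with the actuator. At high frequency the actuator lags by almost $\pi/2$. A relative threshold adds a phase lag that does not decrease with frequency, and the total exceeds $\pi/2$.

Proposition 1 concerns one rule. The rest of this section finds the limit for all controllers with a zero-order hold.

### 5.2 Stabilization below the threshold

Define
$$c^*:=\frac{\alpha_1\alpha_2}{\beta_1\lambda_2\sqrt{\gamma_1}}.\tag{5}$$
Informally, an input that follows a state moving at speed $F$ sustains a fast deviation $w\approx\epsilon\lambda_2\sqrt{\gamma_1}F/\alpha_2$. The slow dynamics tolerate $w<\alpha_1v/\beta_1$. These two quantities are equal when $\epsilon F=c^*v$.

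**Theorem 1.** *Fix the constants of Assumptions 2–5, a number $c\in(0,c^*)$ and $q>1$. There exist $\sigma_0\in(0,1)$ and $\mu,\epsilon_0,T_0>0$ such that the following holds for every admissible plant with these constants and with speed bound $F$, every $\sigma\in(0,\sigma_0]$ and every $\epsilon\in(0,\epsilon_0)$.*

*(i) Let $0<a<b\le\infty$ and suppose that*
$$\epsilon F(r)\le cr\quad\text{for all finite } r\in[a,b].\tag{6}$$
*Under the dead-zone rule with $\rho=\sigma\alpha_1a^2$, every solution with $q\ell(0)\le b$ is defined for all $t\ge0$ and satisfies*
$$\ell(t)\le\max\{a,\ q\,\ell(0)\exp(-\mu t)\}.$$
*Its inter-transmission times are at least $\sqrt{\rho/\gamma_1}\,/\,F(\max\{a,q\ell(0)\})$.*

*(ii) Suppose that $F(r)=Nr$ and $\epsilon N\le c$. Under the waiting-time rule with $T^*\le T_0/(1+N)$, every solution is defined for all $t\ge0$ and satisfies $\ell(t)\le q\,\ell(0)\exp(-\mu t)$.*

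For finite $b$, condition (6) holds as soon as $\epsilon\le ca/F(b)$, which is of order $\rho^{1/2}$. The proof of Theorem 1 in [1] requires $\epsilon^{1/4}$ to be at most of the order of its dwell-time estimate, and hence $\epsilon=O(\rho^4)$. That proof does cover all $\sigma\in(0,1)$ and non-quadratic gains, which ours does not.

### 5.3 Impossibility above the threshold

The converse assumes $\lambda_2^2\le4\lambda_1$. When $V_y$ is a quadratic form in $y$ and the jump of $y$ is at most $Ld$ in the associated norm, Assumption 5 holds with $\lambda_1=L^2$ and $\lambda_2=2L$, so this condition is met.

**Theorem 2.** *Fix the constants of Assumptions 2–5 with $\lambda_2^2\le4\lambda_1$, and let $c>c^*$, $q\in(1,\sqrt2]$ and $D\ge1$. There exist $K,\epsilon_0>0$ with the following property. Let*

* *$F:[0,\infty)\to[0,\infty)$ be nondecreasing, smooth and positive on $(0,\infty)$, with $F(2r)\le DF(r)$;*
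* *$\tau:(0,\infty)\to(0,\infty)$ be continuous;*
* *$a_0>0$.*

*Then there is a smooth plant with $x,z,u\in\mathbb R^2$, linear fast dynamics and $k(x)=x$, for which the following hold.*

*(i) The plant is admissible with the given constants and with quadratic $V_x,V_y$. It has the speed bound $F(r)+Kr$.*

*(ii) The continuous feedback $u=k(x)$ makes the origin globally exponentially stable for every $\epsilon>0$.*

*(iii) Let $\epsilon\in(0,\epsilon_0)$, $a\ge a_0$ and $q^2a\le b\le\infty$, and suppose that*
$$\epsilon F(r)\ge cr\quad\text{for all finite } r\in[a,b].\tag{7}$$
*Consider any solution with $v(0)\ge qa$, driven by any hold input such that $t_{j+1}-t_j\ge\tau(v(t_j))$ for all $j$. Then*
$$v(t)>a\ \text{ for all }t\ge0,\qquad \liminf_{t\to\infty}v(t)\ge b/q^2 .$$

In both theorems, $c$ can be arbitrarily close to $c^*$ and $q$ arbitrarily close to $1$. The term $Kr$ changes $\epsilon F(r)/r$ only by $\epsilon K$. Hence $c^*$ is the exact worst-case threshold as $\epsilon\to0$, and the rules of [1] reach it. Measuring the fast state, redesigning the feedback, or allowing any prescribed higher update rate does not raise it.

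Three choices of $F$ show what this means for the results of [1].

* *Linear growth.* For $F(r)=Nr$, the largest $\epsilon$ for which global stabilization with a dwell time can be guaranteed is $(c^*+o(1))/N$ as $N\to\infty$.
* *Bounded speed.* Take $F\equiv F_0$, $a_0=a$ and $b=q^3a$. For small $a$ and $\epsilon=cq^3a/F_0$, Theorem 2 gives $\liminf v\ge qa$. Guaranteeing the accuracy $v\le a$ thus requires $\epsilon=O(a)$, so the order $\rho^{1/2}$ is optimal.
* *Superlinear growth.* Suppose that $F(r)/r\to\infty$ as $r\to\infty$, for instance $F(r)=r\ln\ln(r+3)$. Then, for every $\epsilon<\epsilon_0$, condition (7) holds with $b=\infty$ and $a$ large. All solutions covered by (iii) diverge. Assumption 6 therefore cannot be relaxed to any such growth bound.

## 6 The case of a fixed analytic plant

The plant in Theorem 2 depends on the prescribed dwell time and on $a_0$. We now give one explicit plant that defeats every finite update rate, both at the origin and at infinity. With $x,z,u\in\mathbb C$ and $k(x)=x$, let
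$$\dot x=\Big[8\mathrm i+\frac{|x|^4\big(16|u-x|^2-|x|^2\big)}{1+|x|^6}+\Gamma\Big]x,\qquad \epsilon\dot z=u-z,\tag{8}$$
where
$$\Gamma:=\frac{|u-x|^2}{1+|u-x|^2}\cdot\frac{|z-u|^2}{(1+|z-u|^2)^{1/2}}\cdot\frac1{(1+|x|^2)^{1/4}}.$$
The term $\Gamma$ vanishes in the slow model, where $z=u$. It also vanishes under continuous feedback, where $u=x$.

**Theorem 3.** *The analytic plant (8) is admissible and has the following properties.*

*(i) The continuous feedback $u=x$ makes the origin globally asymptotically stable for every $\epsilon>0$.*

*(ii) The sampled feedback $u=x(t_j)$ makes the origin of the slow model globally asymptotically stable whenever $t_j\to\infty$ and $t_{j+1}-t_j\le1/100$.*

*(iii) For every $\epsilon>0$ and $\nu>0$, there are $0<r_*<r^*<\infty$ such that, for every hold input of rate at most $\nu$ and every $z(0)$,*
$$x(0)\ne0\ \Longrightarrow\ \liminf_{t\to\infty}|x(t)|\ge r_*,\qquad\quad |x(0)|\ge r^*\ \Longrightarrow\ |x(t)|\to\infty .$$

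Theorem 1 of [1] applies to (8) and gives semiglobal practical stability as $\epsilon\to0$. By (iii), no controller with a zero-order hold and a bounded update rate improves this to local asymptotic stability or to global boundedness, for any $\epsilon>0$.

**Remark 1.** For (8), $\sqrt{V_x}$ is $o(|x|)$ at zero and at infinity, so Assumption 6 fails at both ends. Under continuous feedback, $V_x$ decays exponentially but $|x|$ does not. There is thus no conflict with results on the preservation of exponential stability under fast sampling, such as [12].

## 7 Conclusion

For quadratic gains and small $\epsilon$, and under the conditions of Theorem 2, the comparison of $\epsilon F(r)$ with $c^*r$ decides where the fast dynamics can be ignored in the worst case. Below this threshold, the rules of [1] suffice. Above it, no controller with a zero-order hold and a prescribed dwell time can be guaranteed to work. Without Assumption 6, semiglobal practical stability can be all that is achievable at a bounded update rate.

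Two questions remain open. The first is the sharp constant for non-quadratic gains or for $\lambda_2^2>4\lambda_1$. The second is how much can be recovered with model-based holds such as those of [7], which Lemma 1 does not cover.

## References

[1] M. Abdelrahim, R. Postoyan and J. Daafouz. Event-triggered control of nonlinear singularly perturbed systems based only on the slow dynamics. *Automatica*, 52, 2015. Numbering follows arXiv:1408.5737.

[2] J. Ben Rejeb, I.-C. Morărescu, A. Girard and J. Daafouz. Stability analysis of a general class of singularly perturbed linear hybrid systems. *Automatica*, 90, 2018.

[3] D. P. Borgers and W. P. M. H. Heemels. Event-separation properties of event-triggered control systems. *IEEE Trans. Automat. Control*, 59, 2014.

[4] Y. Chitour, I. Haidar, P. Mason and M. Sigalotti. Upper and lower bounds for the maximal Lyapunov exponent of singularly perturbed linear switching systems. arXiv:2205.07699.

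[5] R. Goebel, R. G. Sanfelice and A. R. Teel. *Hybrid Dynamical Systems*. Princeton University Press, 2012.

[6] I. Haidar, Y. Chitour, J. Daafouz, P. Mason and M. Sigalotti. Stability criteria for singularly perturbed impulsive linear switched systems. arXiv:2507.02446.

[7] W. P. M. H. Heemels and M. C. F. Donkers. Model-based periodic event-triggered control for linear systems. *Automatica*, 49, 2013.

[8] J. P. Hespanha and A. S. Morse. Stability of switched systems with average dwell-time. *IEEE Conf. Decision and Control*, 1999.

[9] H. K. Khalil. *Nonlinear Systems*, 3rd edition. Prentice Hall, 2002.

[10] D. Liberzon, D. Nešić and A. R. Teel. Lyapunov-based small-gain theorems for hybrid systems. *IEEE Trans. Automat. Control*, 59, 2014.

[11] I. Malloci, J. Daafouz and C. Iung. Stabilization of continuous-time singularly perturbed switched systems. *IEEE Conf. Decision and Control*, 2009.

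[12] A. V. Proskurnikov. Does sample-time emulation preserve exponential stability? *ACM Conf. Hybrid Systems: Computation and Control*, 2020.

[13] R. G. Sanfelice and A. R. Teel. On singular perturbations due to fast actuators in hybrid control systems. *Automatica*, 47, 2011.

[14] P. Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. *IEEE Trans. Automat. Control*, 52, 2007.

[15] W. Wang, A. I. Maass, D. Nešić, Y. Tan, R. Postoyan and W. P. M. H. Heemels. Stabilization of singularly perturbed networked control systems over a single channel. arXiv:2502.18768.

## Appendix

**Proof of Lemma 1.** Let $\Phi(Z):=Z/\max\{1,|Z|\}$ be the projection onto the closed unit disc. It commutes with rotations and is 1-Lipschitz. Its local Lipschitz constant at $Z$ is $1/\max\{1,|Z|\}$.

Put $Z:=z/x$ and $S:=-\operatorname{Im}\Phi(Z)$, so that $|S|\le1$. Write $x=|x|\exp(\mathrm i\theta)$ with $\dot\theta=\omega$. Then
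$$\Phi(Z)=\exp(-\mathrm i\theta)\,\Phi(z/|x|),\qquad \Big|\frac{d}{dt}\frac z{|x|}\Big|\le\frac{|Y|}\epsilon+|\eta||Z|.$$
Hence, almost everywhere,
$$\dot S\ge\omega\operatorname{Re}\Phi(Z)-\frac{|Y|}{\epsilon\max\{1,|Z|\}}-|\eta|.\tag{9}$$
Let $I$ be the integrand in (1). There are two cases.

* Suppose that $|U-1|\ge\delta$. Since $\Phi(1)=1$, we have $\operatorname{Re}\Phi(Z)\ge1-|Z-1|\ge1-|Y|-|U-1|$. As $1\le\omega/\omega_0\le\Lambda$, (9) gives $\dot S/\omega_0+I\ge1$.
* Suppose that $|U-1|<\delta$. Then $|Y|\le|Z|+2\le3\max\{1,|Z|\}$, and (9) gives $\dot S/\omega_0+I\ge-\Lambda-3/(\epsilon\omega_0)$.

Let $T_\delta$ be the total time spent in the second case. Integrating,
$$\int_0^TI\,dt\ge T-\frac2{\omega_0}-\Big(1+\Lambda+\frac3{\epsilon\omega_0}\Big)T_\delta.$$

To bound $T_\delta$, take an interval of length $T'$ on which $u$ is constant. If $u=0$, the second case does not occur there. Otherwise, $\arg U$ decreases at rate $\omega$, and the second case requires $\arg U$ to be within $\pi\delta/2$ of a multiple of $2\pi$. At most $\Lambda\omega_0T'/(2\pi)+2$ such windows are met, each for a time at most $\pi\delta/\omega_0$. The interval therefore contributes at most $\delta(\Lambda T'+8/\omega_0)$ to $T_\delta$. Summing over the $J+1$ intervals proves (1). $\square$

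**Proof of Proposition 1.** Here $h(x,u)=u$, $f_s=\mathrm i|x|^2x-x-e$, $f_x-f_s=-y$ and $h_y=y+e$. Assumptions 1–5 hold with $\alpha_1=\gamma_1=\lambda_1=1$ and $\alpha_2=\beta_1=\lambda_2=2$. The left side of the second inequality in Assumption 4 is zero.

For $u=x$, we have $\frac d{dt}(|x|^2+\epsilon|z|^2)=-2|z|^2$, and $z\equiv0$ forces $x\equiv0$. LaSalle's principle gives global asymptotic stability.

Now apply the dead-zone rule. Put $\omega:=|x|^2$ and $\bar xz=:Q+\mathrm iP$ with $P,Q$ real. Then
$$\dot\omega=-2Q,\qquad \dot Q=\omega P-|z|^2+\frac{\operatorname{Re}(\bar xu)-Q}\epsilon,\qquad \dot P=-\omega Q+\frac{\operatorname{Im}(\bar xu)-P}\epsilon .$$
Let $\hat r(t):=\max_{[0,t]}|x|$. We have $|u|\le\hat r$. We also have $|z|\le\hat r$, because $z$ is a weighted average of $z(0)$ and past inputs.

We work on the maximal initial interval on which $|x|>\hat r/2$. There $|u|,|z|\le2|x|$. The continuous function
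$$H:=\frac{\omega^2}4-P-\frac Q{\epsilon\omega}$$
then satisfies
$$H=\frac{\omega^2}4+O(\omega),\qquad \dot H=\frac{\operatorname{Im}(\bar ux)}\epsilon+O(1).\tag{10}$$
Here and below, the implied constants depend only on $\epsilon$ and $\sigma$. We take $r_0$ large, and in particular $\sigma r_0^2/4>\rho$.

Between $t_j$ and the next transmission, write $x=u\exp(\xi+\mathrm i\theta)$, with $\xi,\theta$ real and zero at $t_j$. Then $|\dot\xi|\le2$, $|\dot\theta-\omega|\le2$ and $\omega\ge|u|^2/4$. The rule enforces $|u-x|\le\sqrt\sigma|x|<|x|$, so $0\le\theta<\pi/2$. The interval therefore has length $O(|u|^{-2})$, and on it
$$\xi=O(|u|^{-2}),\qquad \operatorname{Im}(\bar ux)\,dt=\big(1+O(|u|^{-2})\big)\sin\theta\,d\theta.$$
At the next transmission $|\exp(-\xi-\mathrm i\theta)-1|^2=\sigma$, which gives $2(1-\cos\theta)=\sigma+O(|u|^{-2})$. By (10),
$$H(t_{j+1})-H(t_j)=\frac\sigma{2\epsilon}+O(|x(t_j)|^{-2}).\tag{11}$$
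On any part of the interval, $H$ decreases by at most $O(|u|^{-2})$.

For large $r_0$, it follows that $H(t)\ge H(t')-1$ whenever $t'\le t$. Choosing $t'$ with $|x(t')|=\hat r(t)$ and using (10), we get $|x(t)|\ge\frac34\hat r(t)$. The interval on which we work is therefore the whole domain of the solution.

Each inter-transmission interval is finite and the state is bounded on it, so there are infinitely many transmissions. By (10) and (11), $|x(t_j)|\to\infty$, and then $|x(t_j)|^4/j\to2\sigma/\epsilon$. Finally, $t_{j+1}-t_j$ is at least a constant times $|x(t_j)|^{-2}$, which is of order $j^{-1/2}$. Hence $t_j\to\infty$. $\square$

**Proof of Theorem 1.** We use a max-type small-gain argument in the spirit of [10]. The function $V_y$ is replaced by the right side of Assumption 5,
$$W:=w^2+\lambda_2wd+\lambda_1d^2.$$
Since $d$ is reset to zero, $W$ does not increase at transmissions. This removes the need for a dwell-time argument.

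*Constants.* As $c<c^*$, we can fix $p$ with
$$\beta_1/\alpha_1<p<q\beta_1/\alpha_1,\qquad pc\lambda_2\sqrt{\gamma_1}<\alpha_2.$$
Put $W_s:=p^{-2}-\lambda_2s/p-\lambda_1s^2$ and $C_0:=\beta_2/p+\beta_3/p^2+\gamma_2\alpha_1/\gamma_1$. Choose $s\in(0,\sqrt{\alpha_1})$ and $\mu,\epsilon_0>0$ so small that
$$-\alpha_1+\beta_1/p+s^2+2\mu<0,\tag{12}$$
$$-\alpha_2W_s+\epsilon_0(C_0+2\mu/p^2)+c\sqrt{\gamma_1}\,(\lambda_2/p+2\lambda_1s)<0.\tag{13}$$
This is possible because both inequalities hold at $s=\mu=\epsilon_0=0$. Set $\sigma_0:=s^2/(2\alpha_1)$, and choose $T_0>0$ with $\sqrt{\gamma_1}\,T_0\exp(\mu T_0)<s$.

*The envelope.* In case (ii), let $b=\infty$ and let $a>0$ be arbitrary, so that (6) holds in both cases. Put
$$R(t):=\max\{a,\ q\ell(0)\exp(-\mu t)\}\in[a,b].$$
We claim that, along the solution,
$$v<R,\qquad W<R^2/p^2,\qquad d<sR.\tag{14}$$
These inequalities hold at $t=0$ and are preserved at transmissions. Suppose that one of them first becomes an equality at a time $t^*$ during flow. Up to $t^*$ we have $w\le R/p$ and $\ell\le R$. By (3) and (6), almost everywhere up to $t^*$,
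$$\dot d\le\sqrt{\gamma_1}F(R)\le c\sqrt{\gamma_1}\,R/\epsilon.\tag{15}$$
We exclude the three equalities in turn. The terms $o(1)$ refer to $t\uparrow t^*$.

*The equality $d=sR$.* In case (i), $d^2\le\sigma\alpha_1\max\{v^2,a^2\}\le s^2R^2/2$. In case (ii), either the same bound holds or $t^*-t_j\le T^*$. In the latter event, (15) gives
$$d(t^*)\le\sqrt{\gamma_1}NT^*\exp(\mu T^*)R(t^*)<sR(t^*).$$

*The equality $v=R$.* Assumptions 2 and 4 give $\dot V_x\le-\alpha_1v^2+\beta_1vw+d^2$. Hence, by (12),
$$\tfrac d{dt}(V_x-R^2)\le\big(-\alpha_1+\beta_1/p+s^2+2\mu+o(1)\big)R^2<0.$$
A function that is negative and decreasing just before $t^*$ cannot vanish at $t^*$.

*The equality $W=R^2/p^2$.* In this case $w^2\ge(W_s-o(1))R^2$, and $W_s>0$ by (13). So $w>0$ near $t^*$, and almost everywhere there
$$\dot W=\Big(1+\frac{\lambda_2d}{2w}\Big)\dot V_y+(\lambda_2w+2\lambda_1d)\,\dot d.$$
Assumptions 3 and 4 give $\epsilon\dot V_y\le(-\alpha_2W_s+\epsilon_0C_0+o(1))R^2$, which is negative by (13). Replacing the factor in front of $\dot V_y$ by $1$ therefore gives an upper bound. Using (15), we find that $\epsilon R^{-2}\frac d{dt}(W-R^2/p^2)$ is at most the left side of (13) plus $o(1)$. This is negative, and we reach the same contradiction.

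*Conclusion.* Thus (14) holds, and $\ell\le R$. In case (ii), we let $a\to0$.

In case (i), $|e|$ must grow from $0$ to at least $\sqrt{\rho/\gamma_1}$ between transmissions, at a rate at most $F(R(0))$. This gives the stated dwell time. In case (ii), the dwell time is at least $T^*$. In both cases the solution is bounded, it can always flow or jump, and transmissions do not accumulate. It is therefore defined for all $t\ge0$. $\square$

**Proof of Theorem 2.**

*Constants.* Put $\alpha:=\alpha_1/2$, $\lambda:=\lambda_2\sqrt{\gamma_1}/2$ and $\Lambda:=2D$. Fix $m\in(\alpha,\alpha c/c^*)$, and put $\zeta:=(m-\alpha)/4$ and $P:=m\Lambda$. Choose $\kappa>0$ so small that, with $B:=\beta_1\lambda/(2\kappa)$,
$$\kappa^2P^2\le\gamma_1\zeta,\qquad m\Lambda\le\Big(1-\frac{mc^*}{\alpha c}\Big)B.\tag{16}$$
Then choose $\epsilon_0>0$ and $\delta_0\in(0,1)$ such that
$$\frac{\kappa c}{\epsilon_0}\ge\max\Big\{1,\ \frac{4m\alpha}\zeta,\ \frac{8m}{\ln q}\Big\},\tag{17}$$
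$$\delta_0\,m\Big(1+\Lambda+\frac{3B}\alpha\Big)(\Lambda+16)\le\min\Big\{\frac\zeta2,\ \frac{\ln q}4\Big\}.\tag{18}$$
Set $K:=\alpha/\kappa+P\sqrt{\alpha_1/\gamma_1}+B\alpha_1/(\beta_1\lambda)$. None of these constants depends on $F$, $\tau$ or $a_0$.

*The plant.* Let $V_x=\kappa^2|x|^2$ and $V_y=\lambda^2|y|^2$, so that $v=\kappa|x|$ and $w=\lambda|y|$. We use three auxiliary functions.

* The function $\chi:\mathbb R\to[0,1]$ is smooth, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$.
* The function $\varphi(s):=\sqrt{s^2+\zeta^2}-\zeta$ satisfies $\max\{0,s-\zeta\}\le\varphi(s)\le\min\{s,s^2/(2\zeta)\}$ for $s\ge0$.
* The function $\hat\delta$ is smooth and positive on $(0,\infty)$, with $\hat\delta(r)\le\delta_0\big(1+1/\min_{[r/2,2r]}\tau\big)^{-1}$. It exists because the right side is continuous and positive.

For $x\neq 0$, define
$$\omega(v):=\frac{\kappa F(v)}v,\qquad \Pi:=\varphi\Big(\frac{P|u-x|}{|x|}\Big)+\chi\Big(\frac{|u-x|}{\hat\delta(v)|x|}\Big)\,\varphi\Big(\frac{B|z-u|}{|x|}\Big).$$
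The plant is
$$\dot x=\Big[-\alpha+\chi(v/a_0)\big(\Pi+\mathrm i\,\omega(v)\big)\Big]x,\qquad \epsilon\dot z=\frac{\alpha_2}2(u-z).\tag{19}$$
It is linear for $v\le a_0/2$. It is smooth everywhere, because $\varphi$ is a smooth function of $s^2$ and $\chi$ vanishes near zero.

Under a hold input, $z$ is bounded on bounded intervals and $\frac d{dt}|x|\le P|u-x|+B|z-u|$. Solutions therefore exist for all $t\ge0$.

*Item (i).* Here $h(x,u)=u$, $u-x=e$ and $z-u=y$. By (16),
$$\frac{\partial V_x}{\partial x}f_s\le-\alpha_1V_x+2\kappa^2|x|^2\,\frac{P^2|e|^2}{2\zeta|x|^2}\le-\alpha_1V_x+\gamma_1|e|^2.$$
Similarly,
$$\frac{\partial V_x}{\partial x}(f_x-f_s)\le2\kappa^2B|x||y|=\beta_1vw.$$
Assumption 3 holds with equality, and the left side of the second inequality in Assumption 4 is zero. Since $h_y=y+e$ and $\lambda_2^2\le4\lambda_1$,
$$V_y(x,h_y)\le(w+\lambda_2d/2)^2\le w^2+\lambda_2wd+\lambda_1d^2.$$
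Finally, $|f_x|\le F(v)+\alpha|x|+P|e|+B|y|\le F(\ell)+K\ell$.

*Item (ii).* If $u=x$, then $\Pi=0$ and $|x(t)|=|x(0)|\exp(-\alpha t)$. The state $z$ is the output of a stable linear filter driven by $x$, so the origin is globally exponentially stable.

*Item (iii).* We first prove the following claim.

> If $r\in[qa,b/q]$ is finite and $v=r$ at some time, then $v$ later reaches $qr$, and does so before it reaches $r/q$.

Shift time so that $v(0)=r$. Let $[0,T]$ be any interval on which $v$ stays in $\mathcal I:=[r/q,qr]\subset[a,b]$. On this interval $\chi(v/a_0)=1$, so
$$\dot x=(\eta+\mathrm i\omega)x,\qquad \eta:=\Pi-\alpha=\tfrac d{dt}\ln v.$$

Let $\omega_0:=\min_{\mathcal I}\omega$. Since $q^2\le2$, the doubling condition gives $\omega\le\Lambda\omega_0$ on $\mathcal I$. By (7), $\omega_0\ge\kappa c/\epsilon$. The time constant of the fast equation is $\epsilon':=2\epsilon/\alpha_2$, and by (5),
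$$B\epsilon'\omega_0\ge\frac{\beta_1\lambda c}{\alpha_2}=\frac{\alpha c}{c^*}.$$
Together with (16), this yields
$$m\Big(\Lambda+\frac1{\epsilon'\omega_0}\Big)\le B,\qquad \frac1{\epsilon'\omega_0}\le\frac B\alpha.\tag{20}$$

Let $\tau_r:=\min_{\mathcal I}\tau$ and $\delta:=\delta_0/(1+1/\tau_r)$. For $v\in\mathcal I$ we have $\mathcal I\subset[v/2,2v]$, and hence $\hat\delta(v)\le\delta$. Apply Lemma 1 with $\epsilon'$ and this $\delta$.

The number of updates satisfies $J\le1+T/\tau_r$, and $\omega_0\ge1$ by (17). Therefore
$$\Lambda T+8(J+1)/\omega_0\le(\Lambda+16)(1+1/\tau_r)(1+T).$$
By (18) and (20), the error term in (1) satisfies
$$mE\le\frac{\zeta T}2+\frac{\ln q}4.$$

We next bound the integrand in (1). The factor $\chi$ in $\Pi$ equals $1$ when $|U-1|\ge\delta$. By (20) and $s\le\varphi(s)+\zeta$,
$$m\Lambda|U-1|+m\Big(\Lambda+\frac1{\epsilon'\omega_0}\Big)|Y|\,\mathbf 1_{\{|U-1|\ge\delta\}}\le\Pi+2\zeta=\eta+\alpha+2\zeta.$$
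Also $|\eta|\le\eta+2\alpha$, because $\eta\ge-\alpha$. Multiplying (1) by $m$, and using $m-\alpha=4\zeta$ and (17), we obtain
$$\Big(1+\frac m{\omega_0}\Big)\ln\frac{v(T)}r\ \ge\ \Big(2\zeta-\frac{2m\alpha}{\omega_0}\Big)T-\frac{2m}{\omega_0}-mE\ \ge\ \zeta T-\frac{\ln q}2 .$$
This inequality excludes $v(T)=r/q$. It also bounds $T$, since $v(T)\le qr$. So $v$ reaches the upper end of $\mathcal I$ first, which proves the claim.

Now suppose that $v\ge r$ at some time, with $r$ as in the claim. Then $v>r/q$ at all later times. Otherwise, the claim would fail at the last time at which $v=r$ before $v$ reaches $r/q$. Taking $r=qa$ gives $v(t)>a$ for all $t\ge0$.

Repeated use of the claim shows that, for every finite $r\in[qa,b/q]$, we have $v\ge r$ at some time. From then on, $v>r/q$. Hence $\liminf v\ge b/q^2$. $\square$

**Proof of Theorem 3.** Write $r=|x|$ and $A(r):=r^6/(1+r^6)$. Let
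$$V_x:=r\exp\Big(-\frac1{6r^6}\Big),\qquad V_x(0):=0,\qquad V_y:=|y|^2 .$$
The function $V_x$ is smooth, is of class $\mathcal K_\infty$ in $r$, and satisfies $d\ln V_x/d\ln r=1/A$. Moreover $V_x\le r^2$, because $\ln(V_x/r^2)=(\ln s-s)/6<0$ with $s=r^{-6}$.

For $x\ne0$, put $U=u/x$ and $Y=(z-u)/x$. Then (8) gives
$$\dot x=(AG+8\mathrm i)x,\qquad \dot V_x=GV_x,\qquad G:=-1+16|U-1|^2+\frac\Gamma A\ \ge-1.\tag{21}$$
Under a hold input, the bracket in (8) is bounded on bounded time intervals, uniformly in $x$. Solutions therefore exist for all $t\ge0$, and $x$ never vanishes if $x(0)\ne0$.

*Admissibility.* We have $h(x,u)=u$. In the slow model $\Gamma=0$, so
$$\dot V_x=-V_x+16|e|^2V_x/r^2\le-V_x+16|e|^2.$$
Since $\Gamma\le|y|(1+r^2)^{-1/4}$, we have $V_x\Gamma/A\le\beta_1vw$ with
$$\beta_1:=\sup_{r>0}\sqrt{V_x}\,(1+r^{-6})(1+r^2)^{-1/4}<\infty.$$
The left side of the second inequality in Assumption 4 is zero. Assumptions 3 and 5 hold with $\alpha_2=2$, $\lambda_1=1/16$ and $\lambda_2=1/2$.

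*Item (i).* If $u=x$, then $\dot V_x=-V_x$, and $z$ is the output of a stable linear filter driven by $x$.

*Item (ii).* In the slow model, $U=1$ at each sampling time, and $\dot U=-(AG+8\mathrm i)U$ in between. As long as $|U-1|\le1/8$, we have $G\in[-1,-3/4]$ and $|\dot U|<11$. Since $11/100<1/8$, the bound $|U-1|\le1/8$ holds at all times. Thus $\dot V_x\le-\frac34V_x$.

*Item (iii).* Put $B:=1+1/(8\epsilon)$, and define $\delta\in(0,1)$ by
$$8\delta\Big(2+\frac3{8\epsilon}\Big)(1+\nu)=1.$$
If $|U-1|\ge\delta$ and $|Y|\ge1/(8B)$, then
$$\frac\Gamma A\ \ge\ \frac{1+r^{-6}}{(1+r^2)^{1/4}}\cdot\frac{\delta^2r^2}{1+\delta^2r^2}\cdot\frac{r^2}{\sqrt{64B^2+r^2}}\cdot|Y|.$$
The coefficient of $|Y|$ is of order $r^{-2}$ as $r\to0$ and of order $r^{1/2}$ as $r\to\infty$. It is therefore at least $8B$ outside some interval $(r_1,r_2)$ with $0<r_1<r_2<\infty$. For $r\notin(r_1,r_2)$ and all $U,Y$, it follows that
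$$8B|Y|\,\mathbf 1_{\{|U-1|\ge\delta\}}\le\Gamma/A+1.$$
We also have $8|U-1|\le16|U-1|^2+1$ and $|AG|\le G+2$. The three right sides add up to $2G+5$.

Let $[t',t'+T]$ be any interval on which $x\ne0$ and $|x|\notin(r_1,r_2)$. Apply Lemma 1 with $\omega_0=8$, $\Lambda=1$, $\eta=AG$ and $J\le\nu(1+T)$. Our choice of $\delta$ gives $8E\le1+T$. Multiplying (1) by $8$ yields
$$\int_{t'}^{t'+T}(2G+5)\,dt\ge8T-2-(1+T).$$
By (21), this means that
$$V_x(x(t'+T))\ge\exp\big(T-\tfrac32\big)\,V_x(x(t')).\tag{22}$$

Regard $V_x$ as a function of $r$, and define $r_*$ and $r^*$ by
$$V_x(r_*)=\exp(-\tfrac32)V_x(r_1),\qquad V_x(r^*)=\exp(2)V_x(r_2).$$
Let $x(0)\ne0$. By (22), the solution cannot remain in $\{|x|<r_1\}$ forever. Once it has left this set, every later excursion into it starts at $|x|=r_1$, and (22) gives $|x|\ge r_*$ throughout the excursion. Hence $\liminf|x(t)|\ge r_*$.

Let $|x(0)|\ge r^*$. By (22), $|x|$ never reaches $r_2$. So (22) holds with $t'=0$ for every $T$, and $|x(t)|\to\infty$. $\square$
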